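# Coupled Input-Output Cramér–Rao Bounds: Application to the linearization error in goal-oriented Bayesian experimental design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The goal-oriented expected information gain of a nonlinear model is often replaced by the gain of the linearized model, averaged over the prior. We bound the resulting error for Gaussian priors, Gaussian noise and polynomial forward maps of degree $D$. No assumption is made on the dimension, the noise level, the conditioning or identifiability. The error is asymmetric. For an $r$-dimensional goal and $s$ sensors, the true gain exceeds $1+\alpha$ times the linearized one by at most $O(r\log(2Ds/\alpha))$, and it falls short of the linearized one by at most $O(D^2s)$. Quadratic models attain both orders in $s$. We also show that the error disappears under a coarse localization of the prior. If the prior variance is reduced by a factor $t$ around a random centre, the linearized criterion is accurate to a fraction $O((D^2t)^{1/3})$ of the total information, however small the noise. The results extend to smooth non-polynomial models. They follow from a pair of Cramér–Rao inequalities, one for the input and one for the output, whose weights are built together on random two-dimensional spheres.

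## 1 Introduction

Many experiments are run to learn a few quantities of interest in a model with a large number of uncertain parameters. The natural Bayesian measure of such an experiment is the goal-oriented expected information gain (EIG), the mutual information between these quantities and the data. For a nonlinear model it involves nested high-dimensional integrals. Designs are therefore usually selected with a surrogate built from Jacobians.

Chen, Arnaud, Baptista and Zahm [5] derive such a surrogate from their coupled input-output dimension reduction. They bound the $L^2$-error of a reduced model from above by the Poincaré inequality and from below by a Cramér–Rao inequality. From the upper bound they deduce a lower bound on the goal-oriented EIG that is easy to maximize. The slack in this bound generally grows like $\sigma^{-2}$ as the noise level $\sigma$ decreases, whereas the EIG grows at most logarithmically. This leaves open what Jacobians can tell us about the true goal-oriented EIG.

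The classical surrogate is the EIG of the linearized model, averaged over the prior [4]. See [2] for the goal-oriented linear formula and [15] for a recent discussion of linearization at prior samples. Its usual justification is asymptotic [6, 13, 14]: the model is fixed, the noise tends to zero, and the posterior is assumed to concentrate in a regular way. Convergence results for the Laplace approximation, such as [20], also require a nondegenerate mode. These assumptions are poorly suited to ill-posed problems, whose Jacobians have singular values on both sides of the noise level.

Non-asymptotic bounds follow from logarithmic Sobolev inequalities [1, 11, 12]. They average the Fisher information over the prior before a logarithm is taken, and so lose its local rank. For polynomial maps, the rank of the Jacobian is known to govern absolute continuity [17] and, over large finite fields, entropy [7].

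The goal-oriented case has a difficulty of its own. Its EIG is the difference between the information on all parameters and the information on the nuisance parameters. Both terms can be much larger than their difference, so estimating them up to constant factors gives no control of it.

### 1.1 Contribution and Outline

Let $\Phi$ be the goal-oriented EIG and $\Lambda$ its linearized counterpart. Let $k\le s$ be the effective number of directions resolved by the $s$ sensors. For a forward map of degree $D$, a goal of dimension $r$ and any $0<\alpha\le1$, we prove

$$
\Lambda-15D^2k\;\le\;\Phi\;\le\;(1+\alpha)\Lambda+r\log D+\tfrac{3r}{2}\Big[1+\log\Big(1+\tfrac{78k}{\alpha r}\Big)\Big].
$$

The nuisance parameters and the degree enter the upper bound only logarithmically. Neither the linear dependence on $k$ on the left nor the logarithmic dependence on the right can be improved in order. The ratio $\Phi/\Lambda$ is unbounded in both directions, already for $D=2$.

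Our second result identifies a regime in which linearization becomes exact. Suppose that a coarse pilot observation has reduced the prior standard deviation to a small multiple of $1/D$. Then the linearization error is a small fraction of the total information, for every goal. The required width does not depend on the dimension, the noise or the coefficients of the model. In this regime, greedy sensor placement from Jacobians alone achieves a fraction $1-1/e-\varepsilon$ of the optimal EIG on the full parameter.

The proofs use weighted van Trees inequalities in the spirit of [8] and the I-MMSE formula [9]. The main step is the construction of nearly optimal weights with dimension-free smoothness. It borrows restriction to random spheres from Kane [10], who used great circles, and the covariant symbols of Berezin [3].

Section 2 defines the objectives and Section 3 states the main results. Section 4 applies them to experimental design, and Section 5 gives the extremal examples. The longer proofs are in the appendices.

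## 2 Problem Setting and Objectives

Let $G\colon\mathbb R^d\to\mathbb R^m$ and
$$
Y=G(X)+\sigma\eta,\qquad X\sim\mathcal N(0,I_d),\qquad \sigma>0.
$$
Throughout, $\eta$ denotes independent standard Gaussian noise of the appropriate dimension. Any Gaussian prior takes this form after an affine change of variables, which does not increase the degree of a polynomial.

A design $V\in\mathbb R^{m\times s}$ and a goal $U\in\mathbb R^{d\times r}$ are matrices with orthonormal columns. Sensor placement is the case where $V$ consists of coordinate vectors. Let $U_\perp$ be an orthogonal complement of $U$, and put
$$
X_r=U^\top X,\qquad F=\sigma^{-1}V^\top G,\qquad J=\nabla F\in\mathbb R^{s\times d},\qquad Y_s=\sigma^{-1}V^\top Y=F(X)+\eta .
$$
Inside expectations, $J$ means $J(X)$. We write $\|\cdot\|$ for Euclidean and Frobenius norms, $W^{1,2}$ for the Gaussian Sobolev space, and $f(z)=z/(1+z)$.

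**Goal-oriented information gain.** The design objective is
$$
\Phi(V|U)=I(X_r;Y_s)=I(X;Y_s)-I(X;Y_s\,|\,X_r). \tag{O1}
$$

**Linearized information gain.** We evaluate (O1) for the linear model with matrix $J(x)$ and average over $x$. This gives
$$
\Lambda(V|U)=\tfrac12\mathbb E\log\det(I+JJ^\top)-\tfrac12\mathbb E\log\det(I+JU_\perp U_\perp^\top J^\top). \tag{O2}
$$
Equivalently, $\Lambda(V|U)=\frac12\mathbb E\log\det(I_r+H_1)$, where for $0<t\le1$ we set
$$
H_t=t\,U^\top J^\top\big(I+tJU_\perp U_\perp^\top J^\top\big)^{-1}JU,\qquad\text{so that}\qquad tH_1\preceq H_t\preceq H_1. \tag{2.1}
$$
We write $\Phi(V)$ and $\Lambda(V)$ when $U=I_d$. The criterion maximized in [5] is proportional to $\frac12\mathbb E\|JU\|^2$, which is the leading term of (O2) for large noise.

The effective dimension of a design is
$$
k(V)=\mathbb E\operatorname{Tr}f(J^\top J)\le\min\{s,\,d,\,2\Lambda(V)\}.
$$
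By Jensen's inequality, every design with $s$ columns satisfies
$$
\Lambda(V)\le\overline\Lambda:=\tfrac s2\log\Big(1+\frac{\mathbb E\|\nabla G\|^2}{s\sigma^2}\Big).
$$

**Localized information gain.** For $0<t\le 1$, write $X=\mu+\sqrt t\,\xi$ with independent $\mu\sim\mathcal N(0,(1-t)I)$ and $\xi\sim\mathcal N(0,I)$. Let $\Phi_t^\mu(V|U)$ and $\Lambda_t^\mu(V|U)$ be the objectives (O1) and (O2) for the model $\xi\mapsto G(\mu+\sqrt t\,\xi)$. These are the objectives for the prior $\mathcal N(\mu,tI)$. Their means over $\mu$ are denoted by $\Phi_t$ and $\Lambda_t$. In particular, $\Lambda_t(V|U)=\frac12\mathbb E\log\det(I+H_t)$.

For $t<1$, the law $\mathcal N(\mu,tI)$ is the posterior after the pilot observation $Y^\circ=X+\sqrt{t/(1-t)}\,\eta^\circ$, with independent standard Gaussian $\eta^\circ$. Hence
$$
I(X_r;Y^\circ,Y_s)=\tfrac r2\log\tfrac1t+\Phi_t(V|U). \tag{O3}
$$

## 3 Linearization Error of the Information Gain

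Except in Section 3.4 and Appendix D, the components of $G$ are polynomials of total degree at most $D\ge1$.

### 3.1 Bounds for the Full Prior

The first main result is proved in Appendix C.

**Theorem 3.1.** *For every design $V$, goal $U$, noise level $\sigma>0$ and $0<\alpha\le1$,*
$$
\Phi(V|U)\le(1+\alpha)\Lambda(V|U)+r\log D+\frac{3r}2\Big[1+\log\Big(1+\frac{78\,k(V)}{\alpha r}\Big)\Big], \tag{3.1}
$$
*and*
$$
|\Phi(V|U)-\Lambda(V|U)|\le15D^2k(V). \tag{3.2}
$$

Inequality (3.1) says that an experiment which looks uninformative after linearization is uninformative, up to a logarithmic number of nats per goal coordinate. This holds even if the experiment reveals a great deal about the nuisance parameters. Section 5 shows that the converse fails, by as much as (3.2) allows for fixed $D$.

### 3.2 Exactness for Localized Priors

The second main result is proved in Appendix B.

**Theorem 3.2.** *Let $\delta=(D^2t)^{1/3}\le1$. For every $V$, $U$ and $\sigma>0$,*
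$$
\mathbb E_\mu\big|\Phi_t^\mu(V|U)-\Lambda_t^\mu(V|U)\big|\le100\,\delta\,\Lambda_t(V). \tag{3.3}
$$
*For the full parameter,*
$$
e^{-11\delta}\Lambda_t(V)\le\Phi_t(V)\le e^{11\delta}\Lambda_t(V). \tag{3.4}
$$

**Remark 3.3.** The theorem does not rest on a Taylor approximation of $G$ or a Gaussian approximation of the posterior. Since $t$ is independent of $\sigma$, the nonlinear part of $G$ can exceed the noise by an arbitrary factor. For $G(x)=\|x\|^2$ and small $\sigma$, the posterior lies near a sphere, however small $t$ is.

The average over $\mu$ is essential. For a fixed centre, $\xi\mapsto G(\mu+\sqrt t\,\xi)$ is an arbitrary polynomial map of degree at most $D$, and the examples of Section 5 apply to it.

### 3.3 Coupled Cramér–Rao Bounds

Both theorems rest on the following comparison of estimation errors. Let $0\prec S\preceq tI$ with $t\le1$. Write $X=\mu+S^{1/2}\xi$ with independent $\mu\sim\mathcal N(0,I-S)$ and $\xi\sim\mathcal N(0,I)$. Put
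$$
J_S=JS^{1/2},\qquad k_S=\mathbb E\operatorname{Tr}f(J_S^\top J_S)\le k(V).
$$
Define the input and output discrepancies
$$
\begin{aligned}
\mathcal A(\mu)&=\mathbb E\Big[\big\|U^\top\mathbb E[\xi\,|\,\mu,Y_s]\big\|^2-\operatorname{Tr}\big(U^\top f(J_S^\top J_S)U\big)\,\Big|\,\mu\Big],\\
\mathcal B(\mu)&=\mathbb E\Big[\operatorname{Tr}f(J_S^\top J_S)-\big\|F(X)-\mathbb E[F(X)\,|\,\mu,Y_s]\big\|^2\,\Big|\,\mu\Big].
\end{aligned}
$$
Both vanish for affine models. The next proposition bounds their positive parts and is proved in Appendix A.

**Proposition 3.4.** *For an integer $L\ge0$, let $\kappa=(L+D)^2/(L+1)^2$, and let $a_\ell=1+t\ell(\ell+2)$. Then*
$$
\mathbb E\mathcal A_+\le(\kappa a_{2L}-1)\,k_S,\qquad
\mathbb E\mathcal B_+\le\Big(1-\frac1{\kappa a_{2L+D-1}}\Big)k_S. \tag{3.5}
$$

Suppose that $\delta=(D^2t)^{1/3}\le1$, and take $L=\lceil D/\delta\rceil-1$. Then $\kappa\le(1+\delta)^2$ and $a_{2L}\le a_{2L+D-1}\le1+t(3D/\delta)^2=1+9\delta$. With $\omega=(1+\delta)^2(1+9\delta)\le e^{11\delta}$, we obtain
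$$
\mathbb E\mathcal A_+\le(\omega-1)k_S\le39\delta k_S,\qquad
\mathbb E\mathcal B_+\le(1-\omega^{-1})k_S\le11\delta k_S. \tag{3.6}
$$

### 3.4 Non-polynomial Models

A polynomial approximation of $G$ only has to exist. The criterion is still computed from the Jacobians of $G$ itself. The proof is in Appendix D.

**Proposition 3.5.** *Let $G\in W^{1,2}$. Suppose that $\mathbb E\|\nabla G-\nabla P\|^2\le\varepsilon^2\sigma^2$ for some polynomial map $P$ of degree at most $D$, and put $\Delta=2\varepsilon\overline\Lambda^{1/2}+\varepsilon^2$. Then (3.1) and (3.2) hold for $G$ with $k(V)$ replaced by $s$ and $6\Delta$ added on the right. Inequality (3.3) holds with $104\Delta$ added on the right.*

**Remark 3.6 (Smooth models).** Let $G=\sum_nG_n$ be the Hermite expansion, and let $P$ be its truncation at degree $D\ge2j$. Since $\mathbb E\|\nabla^jG\|^2=\sum_n n(n-1)\cdots(n-j+1)\mathbb E\|G_n\|^2$, we have
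$$
\mathbb E\|\nabla G-\nabla P\|^2\le(2/D)^{j-1}\,\mathbb E\|\nabla^jG\|^2 .
$$
Suppose that $\mathbb E\|\nabla^jG\|^2\le A^j(j!)^2$ for all $j\ge1$, with $A\ge1$. The choice $D=\lceil2eAj^2\rceil$ bounds the right side by $Aj^2e^{1-j}$. Thus a degree of order $A\log^2(2+A/(\varepsilon\sigma))$ suffices. For such models the term $r\log D$ in (3.1) is doubly logarithmic in $1/\sigma$. Theorem 3.2 then needs only a polylogarithmic localization.

## 4 Application to Goal-oriented Experimental Design

### 4.1 Guarantees for Jacobian-based Designs

Inequality (3.1) bounds the best achievable goal-oriented EIG in terms of $\max_V\Lambda(V|U)$. For sensor placement, this maximum is bounded by the value of a convex program. Indeed,
$$
\Lambda(V|U)=-\tfrac12\mathbb E\log\det\big(U^\top(I+J^\top J)^{-1}U\big)
$$
is concave in the sensor weights, on which $J^\top J$ depends linearly [19]. When a pilot observation is available, we can also certify the selected design.

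**Corollary 4.1.** *Let $t<1$ and $\delta=(D^2t)^{1/3}\le1$.*

1. *If $\widehat V$ maximizes $\Lambda_t(\cdot|U)$ over a family $\mathcal V$ of designs with $s$ columns, then*
$$
I(X_r;Y^\circ,\widehat V^\top Y)\ge\sup_{V\in\mathcal V}I(X_r;Y^\circ,V^\top Y)-200\,\delta\,\overline\Lambda .
$$
2. *If $\widehat V$ consists of $s$ sensors chosen greedily for $\Lambda_t(\cdot)$, then*
$$
\Phi_t(\widehat V)\ge(1-1/e)\,e^{-22\delta}\max_V\Phi_t(V),
$$
*where the maximum is over all sets of $s$ sensors.*

*Proof.* The first claim follows from (O3) and two applications of (3.3). For the second, $\Lambda_t$ is an average of log-determinants of principal submatrices of $I+t\sigma^{-2}\nabla G\nabla G^\top$, up to the factor $\frac12$. It is therefore monotone and submodular, and it vanishes on the empty set. The greedy algorithm attains a fraction $1-1/e$ of the maximum of such a function [16]. Now apply (3.4) twice. ∎

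The criteria $\Lambda$ and $\Lambda_t$ are single expectations over the prior. They can be estimated from the Jacobian samples used for the diagnostic matrices of [5], without posterior sampling.

### 4.2 What the Linearized Criterion Measures

Linearization overestimates the EIG when distant parameter values explain the same data. The next result shows that this is the only source of a large error. The ambiguity is measured by $I(X_r;Y^\circ|Y_s)$, the information on the goal that a coarse look at the parameter adds to the data.

**Corollary 4.2.** *Let $t=D^{-2}(100+100\Lambda(V))^{-3}$. Then*
$$
-1\le\Phi(V|U)+I(X_r;Y^\circ|Y_s)-\Lambda(V|U)\le1+r\log D+\tfrac{3r}2\log\big(100+100\Lambda(V)\big).
$$

*Proof.* By the chain rule, the first two terms add up to (O3). By (3.3), $|\Phi_t(V|U)-\Lambda_t(V|U)|\le1$. Finally, (2.1) gives $\Lambda(V|U)-\frac r2\log\frac1t\le\Lambda_t(V|U)\le\Lambda(V|U)$. ∎

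## 5 Extremal Examples

In this section $V$ is the identity and $C$ denotes absolute constants.

**Proposition 5.1.** *Let $n,r\ge1$.*

1. *There is a quadratic model with $s=nr$ sensors and an $r$-dimensional goal such that $\Lambda(V|U)\le Cr$ and $\Phi(V|U)\ge r(\log n-C)$.*
2. *There is a quadratic model with $s=n+1$ sensors and a scalar goal such that $\Phi(V|U)\le2$ and $\Lambda(V|U)\ge\frac{n-1}2\log2$.*

*Proof of 1.* Both objectives are additive over independent copies, so we may take $r=1$. Let the goal be $X_0$, and let
$$
G_j(x)=x_j^2+x_0/n\quad(1\le j\le n),\qquad\sigma=n^{-3}.
$$
Then $H_1\le\frac1{4n^2}\sum_jX_j^{-2}$. The law of $X_1^{-2}$ is stable with index $1/2$, so the right side is distributed as $\frac14X_1^{-2}$. Hence $\Lambda(V|U)\le C$.

The estimator $n\min_jY_j$ differs from $X_0$ by at most $n\min_jX_j^2+n\sigma\max_j|\eta_j|$. Since $\mathbb P(\min_j|X_j|>z)\le e^{-nz\sqrt{2/\pi}}$, its mean squared error is at most $C/n^2$. The Gaussian maximum entropy bound gives $\Phi(V|U)\ge\log n-C$.

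*Proof of 2.* Let the goal be $X_0$, and let
$$
G_0(x)=x_0+n^{-1/2}\sum_{j=1}^nx_j,\qquad G_j(x)=x_j^2\quad(1\le j\le n),\qquad\sigma=2^{-n}.
$$
Here $H_1^{-1}=\sigma^2+\frac1n\sum_j\sigma^2/(\sigma^2+4X_j^2)$, which has mean at most $2\sigma$. Jensen's inequality gives the bound on $\Lambda(V|U)$.

Put $R=(|X_j|)_{j\ge1}$ and $W=Y_0-X_0$. Writing $h$ for differential entropy, we have
$$
\Phi(V|U)\le I(X_0;Y_0|R)\le\tfrac12\log(6\pi e)-h(W|R).
$$
Let $W'$ be a conditionally independent copy of $W$ given $R$, and let $q$ be the density of $W-W'$. Jensen's inequality gives $h(W|R)\ge-\log q(0)$.

The number $b$ of coordinates whose signs differ in the two copies is binomial with parameters $(n,\frac12)$. Given $b$, we have $W-W'\sim\mathcal N(0,4b/n+2\sigma^2)$. Since $\mathbb E[\frac nb\mathbf 1_{b\ge1}]\le\mathbb E\frac{2n}{b+1}\le4$,
$$
q(0)\le\frac{2^{-n}}{2\sqrt\pi\,\sigma}+\frac2{\sqrt{8\pi}}<1 .
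$$
Thus $\Phi(V|U)\le\frac12\log(6\pi e)<2$. ∎

## 6 Conclusions

For polynomial models of fixed degree, we determined how the worst-case linearization error of the goal-oriented EIG grows with the number of sensors. Up to a factor $1+\alpha$, linearization misses only a logarithmic amount of information. It can promise a linear amount that the data do not deliver. This second failure is caused by ambiguities that a coarse pilot observation resolves. After such an observation, the error is a small fraction of the total information at every noise level.

Several questions remain. We do not claim that the exponent $1/3$ in Theorem 3.2 or the power $D^2$ in (3.2) is optimal. Theorem 3.2 averages over the centre for each fixed design, so Corollary 4.1 concerns designs chosen before the pilot outcome is seen. We give no efficient algorithm for the discrete maximization of $\Lambda(\cdot|U)$ when $r<d$. Finally, the proofs use the rotation invariance of the Gaussian prior, and other priors are covered only through a smooth reparametrization.

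## Appendix A. Proof of Proposition 3.4

Let $\mathcal P_\ell$ be the space of polynomials of degree at most $\ell$ restricted to the unit sphere $\mathbb S^2$. We give it the inner product of the uniform probability measure $\mathrm d\theta$. It has dimension $(\ell+1)^2$. By rotation invariance, its reproducing kernel satisfies $K_\ell(\theta,\theta)=(\ell+1)^2$, and hence $|K_\ell|\le(\ell+1)^2$.

Let $Z\in\mathbb R^{d\times3}$ have independent standard Gaussian entries, and let $\theta$ be uniform on $\mathbb S^2$ and independent of $Z$. Then $Z\theta\sim\mathcal N(0,I_d)$.

### A.1 Smoothing by Random Spheres

**Lemma A.1.** *Let $h(Z,\theta)$ be square integrable with $h(Z,\cdot)\in\mathcal P_\ell$, and put $\bar h(x)=\mathbb E[h\,|\,Z\theta=x]$. Then $\bar h\in W^{1,2}$ and, for $0<t\le1$,*
$$
\mathbb E\bar h^2+t\,\mathbb E\|\nabla\bar h\|^2\le a_\ell\,\mathbb Eh^2 .
$$

*Proof.* Let $\bar h=\sum_j\bar h_j$ be the Hermite expansion. Fix $n$ and put
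$$
g=\sum_{j\le n}(j+1)\bar h_j,\qquad Q=\sum_{j\le n}(j+1)\mathbb E\bar h_j^2=\mathbb E[h(Z,\theta)g(Z\theta)].
$$
Let $\Pi$ be the orthogonal projector of $L^2(\mathbb S^2)$ onto $\mathcal P_\ell$. The vectors $Z\theta$ and $Z\theta'$ have correlation $\theta\cdot\theta'$, so Mehler's formula gives
$$
\mathbb E\|\Pi g(Z\,\cdot)\|_{L^2(\mathbb S^2)}^2
=\sum_{j\le n}(j+1)^2\,\mathbb E\bar h_j^2\iint K_\ell(\theta,\theta')(\theta\cdot\theta')^j\,\mathrm d\theta\,\mathrm d\theta' .
$$
On $\mathbb S^2$, the product $\theta\cdot\theta'$ is uniform on $[-1,1]$. The double integral is therefore at most $(\ell+1)^2/(j+1)$, and the sum is at most $(\ell+1)^2Q$.

Since $h(Z,\cdot)\in\mathcal P_\ell$, the Cauchy–Schwarz inequality gives $Q^2\le(\ell+1)^2Q\,\mathbb Eh^2$. Letting $n\to\infty$, we get
$$
\mathbb E\bar h^2+\mathbb E\|\nabla\bar h\|^2\le(\ell+1)^2\,\mathbb Eh^2 .
$$
Multiply by $t$ and add $(1-t)\mathbb E\bar h^2\le(1-t)\mathbb Eh^2$. ∎

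### A.2 Coupled Input and Output Weights

For $M\in\mathbb R^{s\times d}$, $N\in\mathbb R^{d\times d}$, $B\in\mathbb R^{d\times s}$ and $u\in\mathbb R^d$, completing squares gives
$$
\|Nu\|^2+\|M(I-N)u\|^2\ge u^\top f(M^\top M)u, \tag{A.1}
$$
$$
2\operatorname{Tr}(MB)-\|MB\|^2-\|B\|^2\le\operatorname{Tr}f(M^\top M). \tag{A.2}
$$
When $M$ depends on $x$, the optimizers can vary arbitrarily fast. The next lemma provides smooth near-optimizers.

**Lemma A.2.** *Let $M(x)$ be a matrix polynomial of degree at most $D-1$, and let $k_M=\mathbb E\operatorname{Tr}f(M^\top M)$. There are bounded matrix fields $N(x)$ and $B(x)$ in $W^{1,2}$ such that*
$$
\mathbb E\big[\|N\|^2+\|M(I-N)\|^2+t\|\nabla N\|^2\big]\le\kappa a_{2L}\,k_M, \tag{A.3}
$$
$$
\mathbb E\big[2\operatorname{Tr}(MB)-\|MB\|^2-\|B\|^2-t\|\nabla B\|^2\big]\ge\frac{k_M}{\kappa a_{2L+D-1}}. \tag{A.4}
$$

*Proof.* Fix $Z$ and write $M_\theta=M(Z\theta)$, $K=(L+1)^2$ and $K'=(L+D)^2$. Multiplication by $M_\theta$ is a linear map $\mathcal M\colon\mathcal P_L^d\to\mathcal P_{L+D-1}^s$. Let $E_\theta$ and $E'_\theta$ be the evaluation maps at $\theta$ on these two spaces. They satisfy
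$$
M_\theta E_\theta=E'_\theta\mathcal M,\qquad E_\theta E_\theta^\top=KI,\qquad\int E_\theta^\top E_\theta\,\mathrm d\theta=I .
$$
The last two identities also hold for $E'_\theta$, with $K'$ in place of $K$.

Put $T=(I+\mathcal M^\top\mathcal M)^{-1}$ and $\tau=\operatorname{Tr}f(\mathcal M^\top\mathcal M)$, and define
$$
N_\theta=\frac1KE_\theta(I-T)E_\theta^\top,\qquad
B_\theta=\frac1{K'}E_\theta T\mathcal M^\top E_\theta'^\top .
$$
Both have operator norm at most one. As functions of $\theta$, their entries lie in $\mathcal P_{2L}$ and $\mathcal P_{2L+D-1}$, respectively. Moreover,
$$
M_\theta(I-N_\theta)=\frac1KE'_\theta\mathcal MTE_\theta^\top,\qquad
M_\theta B_\theta=\frac1{K'}E'_\theta\mathcal MT\mathcal M^\top E_\theta'^\top .
$$
In each of these four products, bound the right evaluation map by its operator norm and integrate the left one. Using $f(z)^2+z/(1+z)^2=f(z)$, we obtain
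$$
\int\big(\|N_\theta\|^2+\|M_\theta(I-N_\theta)\|^2\big)\mathrm d\theta\le\frac{\|I-T\|^2+\|\mathcal MT\|^2}K=\frac\tau K, \tag{A.5}
$$
$$
\int\big(\|B_\theta\|^2+\|M_\theta B_\theta\|^2\big)\mathrm d\theta\le\frac{\|T\mathcal M^\top\|^2+\|\mathcal MT\mathcal M^\top\|^2}{K'}=\frac\tau{K'}=\int\operatorname{Tr}(M_\theta B_\theta)\,\mathrm d\theta . \tag{A.6}
$$

Each weight now certifies the other. By (A.1) and (A.5), $\int\operatorname{Tr}f(M_\theta^\top M_\theta)\,\mathrm d\theta\le\tau/K$. By (A.2) and (A.6), the same integral is at least $\tau/K'$. Averaging over $Z$ gives
$$
Kk_M\le\mathbb E\tau\le K'k_M. \tag{A.7}
$$

Let $N(x)=\mathbb E[N_\theta\,|\,Z\theta=x]$. Apply Lemma A.1 to its entries and Jensen's inequality to $\|M(I-N)\|^2$. By (A.5), the left side of (A.3) is at most $a_{2L}\mathbb E\tau/K$. Since $\kappa=K'/K$, (A.7) proves (A.3).

Finally, let $a=a_{2L+D-1}$ and $B(x)=a^{-1}\mathbb E[B_\theta\,|\,Z\theta=x]$. In the same way, (A.6) shows that the left side of (A.4) is at least
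$$
\frac2a\frac{\mathbb E\tau}{K'}-\frac a{a^2}\frac{\mathbb E\tau}{K'}=\frac{\mathbb E\tau}{aK'}\ge\frac{k_M}{a\kappa}. \qquad∎
$$

### A.3 The Cramér–Rao Inequalities

We work conditionally on $\mu$. Let $v\in W^{1,2}$ be a bounded vector field, evaluated at $X=\mu+S^{1/2}\xi$. For almost every $\mu$, it belongs to $W^{1,2}$ as a function of $\xi$. Its Gaussian divergence $\nabla^*v=\xi\cdot v-\operatorname{div}_\xi v$ satisfies $\mathbb E[\psi\,\nabla^*v]=\mathbb E[v\cdot\nabla_\xi\psi]$ for $\psi\in W^{1,2}$. By [18, Proposition 1.3.1] and $S\preceq tI$,
$$
\mathbb E(\nabla^*v)^2=\mathbb E\|v\|^2+\mathbb E\operatorname{Tr}\big((\nabla_\xi v)^2\big)\le\mathbb E\|v\|^2+t\,\mathbb E\|\nabla v\|^2 . \tag{A.8}
$$

Define $w(v)=\nabla^*v-\eta\cdot J_Sv$. For smooth compactly supported $g$, integration by parts in $\xi$ and then in $\eta$ gives
$$
\mathbb E[g(Y_s)\nabla^*v]=\mathbb E[\nabla g(Y_s)\cdot J_Sv]=\mathbb E[g(Y_s)\,\eta\cdot J_Sv].
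$$
Together with the choice $\psi=F_i(X)$, this yields
$$
\mathbb E[w(v)\,|\,Y_s]=0,\qquad\mathbb E[F_i(X)\,w(v)]=\mathbb E(J_Sv)_i. \tag{A.9}
$$
Take $N$ and $B$ from Lemma A.2 with $M=J_S$.

*Input bound.* For a fixed vector $u$, apply (A.9) to $v=(I-N)u$. It gives
$$
\mathbb E[u\cdot\xi\,|\,Y_s]=\mathbb E[\nabla^*(Nu)+\eta\cdot J_S(I-N)u\,|\,Y_s].
$$
The two terms inside the expectation on the right are uncorrelated. By Jensen's inequality and (A.8), the second moment of the left side is at most $\mathbb E\,c(u)$, where
$$
c(u)=\|Nu\|^2+\|J_S(I-N)u\|^2+t\|\nabla(Nu)\|^2 .
$$
By (A.1), $c(u)-u^\top f(J_S^\top J_S)u\ge0$ for every $u$. We sum over the columns of $U$ and then add the nonnegative terms for the columns of $U_\perp$. This gives
$$
\mathcal A(\mu)_+\le\mathbb E\big[\|N\|^2+\|J_S(I-N)\|^2+t\|\nabla N\|^2-\operatorname{Tr}f(J_S^\top J_S)\,\big|\,\mu\big].
$$
Averaging over $\mu$ and using (A.3) proves the first part of (3.5).

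*Output bound.* Let $b_i$ be the $i$-th column of $B$, and let $e_i=F_i(X)-\mathbb E[F_i(X)|Y_s]$. By (A.9), $\mathbb E[e_iw(b_i)]=\mathbb E(J_SB)_{ii}$. Since $e_i^2\ge2e_iw(b_i)-w(b_i)^2$, inequality (A.8) gives
$$
\sum_i\mathbb Ee_i^2\ge\mathbb E\big[2\operatorname{Tr}(J_SB)-\|J_SB\|^2-\|B\|^2-t\|\nabla B\|^2\big].
$$
By (A.2), the integrand on the right is at most $\operatorname{Tr}f(J_S^\top J_S)$. The conditional mean of the nonnegative difference therefore bounds $\mathcal B(\mu)_+$. Averaging over $\mu$ and using (A.4) completes the proof. ∎

## Appendix B. Proof of Theorem 3.2

The I-MMSE formula [9] states that, for a square integrable random vector $W$,
$$
I(W;\sqrt\gamma\,W+\eta)=\frac12\int_0^\gamma\mathbb E\big\|W-\mathbb E[W\,|\,\sqrt v\,W+\eta]\big\|^2\,\mathrm dv. \tag{B.1}
$$
We also need a version on the input side. Let $\Xi$ be a standard Gaussian vector and $O$ any observation. Write $\Xi=\Xi_u+\sqrt u\,\zeta$, where $\Xi_u\sim\mathcal N(0,(1-u)I)$ and $\zeta\sim\mathcal N(0,I)$ are independent, and $\Xi_u$ is conditionally independent of $O$ given $\Xi$. Then
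$$
I(\Xi;O)=\frac12\int_0^1\mathbb E\big\|\mathbb E[\zeta\,|\,\Xi_u,O]\big\|^2\,\frac{\mathrm du}u. \tag{B.2}
$$

To see this, let $Z_\gamma=\sqrt\gamma\,\Xi+\eta'$ with fresh noise $\eta'$. Apply (B.1) to both terms of $I(Z_\gamma;O)=I(Z_\gamma;\Xi)-I(Z_\gamma;\Xi|O)$. With $u=1/(1+v)$ and $\Xi_u=\mathbb E[\Xi|Z_v]$, the difference of the two mean squared errors is $u\,\mathbb E\|\mathbb E[\zeta|\Xi_u,O]\|^2$. Change variables from $v$ to $u$ and let $\gamma\to\infty$. Data processing and lower semicontinuity give $I(Z_\gamma;O)\to I(\Xi;O)$, which proves (B.2).

The linearized counterpart of both formulas is
$$
\log\det(I+H)=\int_0^1\operatorname{Tr}f(uH)\,\frac{\mathrm du}u,\qquad H\succeq0. \tag{B.3}
$$

*The case $U=I_d$.* Conditionally on $\mu$, apply (B.2) to $\Xi=\xi$. Then $X=\mu_u+\sqrt{tu}\,\zeta$, where $\mu_u=\mu+\sqrt t\,\Xi_u\sim\mathcal N(0,(1-tu)I)$. Also $\mathbb E[\zeta|\mu,\Xi_u,Y_s]=\mathbb E[\zeta|\mu_u,Y_s]$. Let $\mathcal A^{(u)}$ be the input discrepancy for $S=tuI\preceq tI$. By (B.2) and (B.3),
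$$
\Phi_t^\mu(V)-\Lambda_t^\mu(V)=\frac12\int_0^1\mathbb E[\mathcal A^{(u)}(\mu_u)\,|\,\mu]\,\frac{\mathrm du}u .
$$
Since $\frac12\int_0^1k_{tuI}\,\mathrm du/u=\Lambda_t(V)$, inequality (3.6) yields
$$
\mathbb E\big(\Phi_t^\mu(V)-\Lambda_t^\mu(V)\big)_+\le(\omega-1)\Lambda_t(V).
$$

Next, let $\mathcal B^{(\gamma)}$ be the output discrepancy for the model $\sqrt\gamma\,F$ and $S=tI$. By (B.1) and (B.3),
$$
\Lambda_t^\mu(V)-\Phi_t^\mu(V)=\frac12\int_0^1\mathcal B^{(\gamma)}(\mu)\,\frac{\mathrm d\gamma}\gamma .
$$
So (3.6) yields
$$
\mathbb E\big(\Lambda_t^\mu(V)-\Phi_t^\mu(V)\big)_+\le(1-\omega^{-1})\Lambda_t(V).
$$
These two bounds prove (3.4). They also give $\mathbb E|\Phi_t^\mu(V)-\Lambda_t^\mu(V)|\le50\delta\Lambda_t(V)$.

*General $U$.* We compare (O1) and (O2) term by term. The first terms were just treated. The second terms are averages over $X_r$ of the full objectives for the polynomial map
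$$
x_\perp\mapsto F(UX_r+U_\perp x_\perp).
$$
Its centre $U_\perp^\top\mu$ is independent of $X_r$. Apply the previous case for each value of $X_r$ and average. The mean absolute difference of the second terms is then at most
$$
50\delta\cdot\tfrac12\mathbb E\log\det(I+tJU_\perp U_\perp^\top J^\top)\le50\delta\Lambda_t(V).
$$
This proves (3.3). ∎

## Appendix C. Proof of Theorem 3.1

We write $k=k(V)$.

### C.1 Proof of (3.1)

Apply (B.2) to $\Xi=X_r$ and $O=Y_s$, and put $q(u)=\mathbb E\|\mathbb E[\zeta|\Xi_u,Y_s]\|^2\le r$.

For $u\le t\le D^{-2}$, take $S=uUU^\top+tU_\perp U_\perp^\top$ in Section 3.3. We may identify $\Xi_u=U^\top\mu$ and $\zeta=U^\top\xi$. Conditioning also on $U_\perp^\top\mu$ can only increase the second moment of the conditional mean. Hence (3.6) gives
$$
q(u)\le\mathbb E\operatorname{Tr}\big(U^\top f(J_S^\top J_S)U\big)+39(D^2t)^{1/3}k .
$$
The Schur complement formula gives $U^\top(I+J_S^\top J_S)^{-1}U=(I+\frac utH_t)^{-1}$. Since $H_t\preceq H_1$,
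$$
q(u)\le\mathbb E\operatorname{Tr}f\big(\tfrac utH_1\big)+39(D^2t)^{1/3}k. \tag{C.1}
$$

We let the nuisance variance $t$ shrink slowly with $u$, which makes the last term integrable. Fix $\delta_0\in(0,1]$ and put $u_0=\delta_0^3/D^2$. For $u\ge u_0$, use $q(u)\le r$. For $u<u_0$, write $u=u_0z^{1+\alpha}$ with $0<z<1$, and use (C.1) with $t=u_0z^\alpha$. By (B.2) and (B.3),
$$
\begin{aligned}
\Phi(V|U)&\le\frac r2\log\frac1{u_0}+\frac{1+\alpha}2\int_0^1\big(\mathbb E\operatorname{Tr}f(zH_1)+39\delta_0z^{\alpha/3}k\big)\frac{\mathrm dz}z\\
&\le r\log D+\frac{3r}2\log\frac1{\delta_0}+(1+\alpha)\Lambda(V|U)+\frac{117\,\delta_0k}\alpha .
\end{aligned}
$$
Choose $\delta_0=(1+78k/(\alpha r))^{-1}$. The last term is then at most $3r/2$, and (3.1) follows. ∎

### C.2 A Gaussian Bézout Inequality

**Lemma C.1.** *Let $F\colon\mathbb R^d\to\mathbb R^s$ be a polynomial map of degree at most $D$, with Jacobian $J$. Then*
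$$
\mathbb E\Big[e^{-\|F(X)\|^2/2}\det(I+D^{-2}JJ^\top)^{1/2}\Big]\le1 .
$$

*Proof.* Let $c_j=2^{j/2}\Gamma(\frac{j+1}2)/\sqrt\pi$. This is the mean absolute determinant of a standard Gaussian $j\times j$ matrix. It is also the $j$-th absolute moment of $\mathcal N(0,1)$, and $c_j|\mathbb S^j|=2(2\pi)^{j/2}$.

*Step 1.* Let $P\colon\mathbb R^d\to\mathbb R^j$ have degree at most $D$, and let $Z\in\mathbb R^{d\times(j+1)}$ be standard Gaussian. By Bézout's theorem, the system $P(Z\theta)=y$, $\|\theta\|^2=1$ has at most $2D^j$ nondegenerate solutions. Let $T_\theta$ be an orthonormal basis of the tangent space at $\theta$. The area formula, with surface measure on $\mathbb S^j$, gives
$$
\int_{\mathbb S^j}e^{-\|P(Z\theta)\|^2/2}\,|\det(\nabla P(Z\theta)ZT_\theta)|\le2D^j(2\pi)^{j/2}.
$$
For fixed $\theta$, the matrix $ZT_\theta$ is standard Gaussian and independent of $Z\theta$. Taking expectations, we obtain
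$$
\mathbb E\big[e^{-\|P\|^2/2}\det(\nabla P\nabla P^\top)^{1/2}\big]\le D^j. \tag{C.2}
$$

*Step 2.* Let $1\le j\le s$ and let $\Omega\in\mathbb R^{j\times s}$ be standard Gaussian. Denote by $\mathsf e_j(A)$ the $j$-th elementary symmetric function of the eigenvalues of $A\succeq0$. Apply the Cauchy–Binet formula in an eigenbasis of $A$, and then the concavity of the square root. This gives
$$
\mathbb E\det(\Omega A\Omega^\top)^{1/2}\ge c_j\,\mathsf e_j(A)^{1/2}.
$$

Now apply (C.2) to $P=\Omega F$ and average over $\Omega$. For fixed $x$, put $\rho^2=1+\|F\|^2$ and $\Sigma=(I+FF^\top)^{-1}$. The weight $e^{-\|\Omega F\|^2/2}$ has mean $\rho^{-j}$, and after normalization it turns the rows of $\Omega$ into independent $\mathcal N(0,\Sigma)$ vectors. The matrix $\Sigma$ has one eigenvalue $\rho^{-2}$ and all others equal to one. Hence $\mathsf e_j(\Sigma^{1/2}JJ^\top\Sigma^{1/2})\ge\rho^{-2}\mathsf e_j(JJ^\top)$, and
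$$
\mathbb E\big[c_j\,\rho^{-j-1}\,\mathsf e_j(JJ^\top)^{1/2}\big]\le D^j. \tag{C.3}
$$

*Step 3.* We have
$$
\rho^{j+1}e^{-\rho^2/2}\le(j+1)\int_0^\infty z^je^{-z^2/2}\,\mathrm dz=(j+1)\sqrt{\pi/2}\,c_j ,
$$
so $e^{-\|F\|^2/2}\le3(j+1)c_j\rho^{-j-1}$. Also,
$$
\det(I+D^{-2}JJ^\top)^{1/2}\le\sum_{j=0}^sD^{-j}\mathsf e_j(JJ^\top)^{1/2}.
$$
By (C.3), the expectation in the lemma is at most $3(s+1)^2$.

Apply this bound to the product of $n$ copies of $F$ with independent inputs, which still has degree at most $D$. The $n$-th power of the expectation is then at most $3(ns+1)^2$. Take $n$-th roots and let $n\to\infty$. ∎

### C.3 Proof of (3.2)

We first show that
$$
-(\tfrac12+\log D)\,k\le\Phi(V)-\Lambda(V)\le14D^2k. \tag{C.4}
$$

For the upper bound, use (3.5) with $U=I_d$, $S=uI$, $t=u$ and $L=\lceil u^{-1/3}\rceil-1$. With $z=u^{1/3}\le1$,
$$
\kappa a_{2L}-1\le(1+(D-1)z)^2(1+8z)-1\le9D^2z .
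$$
The last step holds because the middle expression is convex in $z$ and vanishes at zero. By (B.2) and (B.3),
$$
\Phi(V)-\Lambda(V)\le\frac12\int_0^19D^2u^{1/3}k\,\frac{\mathrm du}u\le14D^2k .
$$

For the lower bound, let $Y^\gamma=\sqrt\gamma\,F(X)+\eta$, $i(\gamma)=I(X;Y^\gamma)$ and $\widehat F=\mathbb E[F(X)|Y^\gamma]$. We use the entropy inequality $\mathrm{KL}(\nu\|\pi)\ge\int\varphi\,\mathrm d\nu-\log\int e^\varphi\,\mathrm d\pi$. Here $\nu$ is the posterior given $Y^\gamma$, $\pi$ is the prior, and
$$
\varphi(x)=\tfrac12\log\det\big(I+\gamma D^{-2}J(x)J(x)^\top\big)-\tfrac\gamma2\|F(x)-\widehat F\|^2 .
$$
Lemma C.1, applied to $\sqrt\gamma\,(F-\widehat F)$ for each value of the data, gives $\int e^\varphi\,\mathrm d\pi\le1$. Averaging over the data and using (B.1), we get
$$
i(\gamma)+\gamma\,i'(\gamma)\ge\Lambda_{\gamma/D^2}(V)\ge\Lambda(V)+\tfrac k2\log(\gamma/D^2).
$$
The last step holds because $\Lambda_t(V)$ is convex in $\log t$, with slope $k/2$ at $t=1$. The left side is $(\gamma i)'$. Integrating over $0<\gamma<1$ proves the lower bound in (C.4).

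Finally, apply (C.4) to $x_\perp\mapsto F(UX_r+U_\perp x_\perp)$ and average over $X_r$. The mean effective dimension of this map is $\mathbb E\operatorname{Tr}f(JU_\perp U_\perp^\top J^\top)\le k$. Subtracting the result from (C.4), as in (O1) and (O2), gives
$$
|\Phi(V|U)-\Lambda(V|U)|\le(14D^2+\tfrac12+\log D)\,k\le15D^2k. \qquad∎
$$

## Appendix D. Proof of Proposition 3.5

For a $\sigma$-field $\mathcal F$ and a square integrable $W\in\mathbb R^s$, let $\mathcal I(W)=I(W;W+\eta\,|\,\mathcal F)$. If $a,b>0$ and $a^2+b^2=1$, then $W_1+W_2+\eta$ can be formed from $W_1/a+\eta_1$ and $W_2/b+\eta_2$, with independent noises. By (B.1), mutual information is concave in the signal-to-noise ratio. Hence
$$
\mathcal I(W_1+W_2)\le\mathcal I(W_1/a)+\mathcal I(W_2/b)\le\frac{\mathcal I(W_1)}{a^2}+\frac{\mathcal I(W_2)}{b^2}.
$$
Optimizing over $a$ and $b$ shows that $\sqrt{\mathcal I}$ is subadditive. With $v=\mathbb E\operatorname{Tr}\operatorname{Cov}(W|\mathcal F)$, the Gaussian maximum entropy bound gives
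$$
\mathcal I(W)\le\tfrac s2\log(1+v/s)\le v/2. \tag{D.1}
$$

Fix $0<t\le1$, where $t=1$ is the case of the full prior. For fixed $\mu$, each of the four terms in the localized versions of (O1) and (O2) has the form $\mathcal I(W)$, with $W$ linear in $G$:

- In (O1), $W=F(X)$, and $\mathcal F$ is trivial or generated by $X_r$.
- In (O2), $W=\sqrt t\,J\zeta$ or $W=\sqrt t\,JU_\perp U_\perp^\top\zeta$ for an independent standard Gaussian $\zeta$, and $\mathcal F$ is generated by $X$.

Denote such a term by $q_G(\mu)$. By (D.1), Jensen's inequality and the Gaussian Poincaré inequality, $\mathbb Eq_G\le\overline\Lambda$ and $\mathbb Eq_{G-P}\le\varepsilon^2/2$. Subadditivity gives
$$
|q_G-q_P|\le2\sqrt{q_G\,q_{G-P}}+q_{G-P}.
$$
By the Cauchy–Schwarz inequality, $\mathbb E|q_G-q_P|\le\Delta$.

Replacing $G$ by $P$ thus changes each goal-oriented objective by at most $2\Delta$ in mean, and changes $\Lambda_t(V)$ by at most $\Delta$. It remains to apply Theorems 3.1 and 3.2 to $P$, whose effective dimension is at most $s$. ∎
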